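\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Flip}{\mathsf{Flip}}
\newcommand{\Rep}{\mathsf{Rep}}
\newcommand{\Xor}{\mathsf{Xor}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\dv}{div}

\title{Training Consistency Models: One-step Students\\ That Exist but Cannot Be Found}
\author{Claude}
\date{Autonomous unpublished manuscript}

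\begin{document}
\maketitle

\begin{abstract}
Guarantees for consistency models typically assume that training has made the consistency loss small. We show that this can be computationally infeasible even when a network no deeper than the teacher attains negligible loss. We construct Gaussian mixtures with bounded means, together with accurate $L$-Lipschitz teachers, that have an essentially perfect one-step student. Under the sequential squaring assumption behind time-lock puzzles, every student trained in polynomial time needs total depth $L^{\Omega(1)}$, whatever its architecture and even with full access to the teacher's weights. Under the near-linear form of the assumption, the exponent can be taken arbitrarily close to one. The known $O(L\log(d/\varepsilon))$ step count for multi-step consistency sampling then has the optimal power of $L$ among efficiently trainable models. On the same data, a one-step generator that ignores the teacher's trajectories can be built in polynomial time. This gives a computational separation between matching trajectories and matching distributions. For generation from a prompt, the lower bound holds for every distillation method.
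\end{abstract}

\section{Introduction}

Diffusion models generate a sample by evaluating a learned score at many noise levels in sequence \citep{song21}. Consistency models shorten this loop. A student network is trained to jump along the probability flow ODE of a teacher, either to the end of the trajectory \citep{song23} or between two arbitrary times \citep{kim24}. In practice, students with several steps are easier to train than students with one \citep{heek24}, and many strong one-step generators rely on objectives that match distributions \citep{yin24}.

\citet{jain25} analyzed the inference side of this picture. If the teacher's score is $L$-Lipschitz, then $O(L\log((d+m_2)/\varepsilon))$ jumps of length $O(1/L)$, each followed by a little noise, reach KL error $O(\varepsilon^2)$ for a sufficiently accurate teacher. Here $m_2$ is the second moment of the data. They ask whether the limit on the length of a jump can be lifted, so as to cover the original one-step formulation. Their treatment of training starts from the hypothesis that the consistency loss is small. That hypothesis combines two claims: a good student exists, and it can be found. We grant the first and study the second.
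\begin{quote}
\emph{If a teacher has an accurate one-step student, can such a student be trained efficiently? If not, how many steps does efficient training require?}
\end{quote}

Under a standard cryptographic assumption, the answer to the first question is no. Under its near-linear form, the answer to the second is nearly $L$ in the worst case. Our teacher performs repeated squaring modulo an RSA number as the noise decreases. A student whose weights depend on the prime factors can skip to the end. A trainer that produces any much faster student has solved a time-lock puzzle \citep{rsw96}.

The main work lies in making the one-step student exist. The student has to reproduce the entire ODE map on the given noise, and knowing the result of the computation is not enough for that. We need nearly $L$ sharp transitions in a bounded time interval, while the flow through them remains easy to compute in parallel. Our contributions are the following.
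\begin{itemize}
\item We construct an $L$-Lipschitz teacher whose consistency function, between any two times, is approximated by a network no deeper than the teacher. For jumps of length $1/L$, a network of comparable depth can be built in polynomial time (Theorem~\ref{thm:exist}).
\item We prove that every efficient trainer needs total depth polynomial in $L$, and nearly $L$ under the near-linear assumption (Theorem~\ref{thm:hard}). In particular, minimizing the consistency loss is intractable in the realizable case, even for a much larger student (Corollary~\ref{cor:loss}).
\item We show that the same data has an efficiently constructible one-step generator (Theorem~\ref{thm:gen}). With prompts this route closes, and each of the two factors in the bound $L\log((d+m_2)/\varepsilon)$ is nearly necessary under the near-linear assumption (Theorem~\ref{thm:prompt}).
\end{itemize}

\subsection{Related Work}

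\paragraph{Consistency model analysis.}
Besides \citet{jain25}, sampling guarantees for an accurately trained model appear in \citet{lyu24}, \citet{chen25} and \citet{spag26}. \citet{dou24} give statistical rates, and \citet{gao26} study the approximation of flow maps. These works do not address the computational complexity of minimizing the loss. \citet{boix24} formalized distillation as a computational problem and showed that it can be much cheaper than learning from scratch.

\paragraph{Sequential cost of diffusion sampling.}
Without distillation, $\tilde\Theta(\sqrt d)$ score queries are necessary and sufficient \citep{xun26,chen26}. Picard iteration parallelizes the sampler when the score is Lipschitz \citep{chen24}. \citet{kou26} prove lower bounds on parallel rounds using blocks of random codes of different sizes. Our data also consists of blocks that become decodable at different noise levels. Those query lower bounds hide the instance inside an oracle. Our trainer sees the whole teacher and may run it any polynomial number of times before inference. \citet{liu25} studies the circuit complexity of diffusion with exact scores and with arbitrary drifts, and \citet{jiang25} simulate circuits layer by layer with diffusion language models. Those results concern what a sampler can represent. In our examples the fast sampler is representable.

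\paragraph{Cryptographic hardness.}
Hardness is known for score estimation \citep{song24} and for posterior sampling \citep{gupta24}. In our setting the score is given and sampling takes polynomial time. Our codes adapt the amplification of \citet{valiant84} and the alternation of XOR and repetition of \citet{sahai03} to Gaussian noise, with control of the Lipschitz constant and of the flow.

\section{Preliminaries, Setup and Assumptions}

\paragraph{Diffusion models.}
We use the Ornstein--Uhlenbeck forward process. Thus $p_t$ is the law of $e^{-t}x_0+\sqrt{1-e^{-2t}}\,z$, where $x_0\sim p_{data}$ and $z\sim\cN(0,I_d)$, and the score is $s_t=\nabla\log p_t$. A \emph{teacher} is an estimate $\hat s_t$ for $t\in[0,T]$. Its error is $\varepsilon_{score}^2=\sup_t\E_{p_t}\|\hat s_t-s_t\|^2$. It is $L$-Lipschitz if every $\hat s_t$ is $L$-Lipschitz on $\R^d$.

\paragraph{Consistency functions.}
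For $t'\le t$, let $\hat f(t',t,x)$ be the value at time $t'$ of the solution of the teacher's ODE
\begin{equation}\label{eq:ode}
dx_t=\big(-x_t-\hat s_t(x_t)\big)\,dt
\end{equation}
that equals $x$ at time $t$. This map is the target of consistency distillation. We write $f$ for the same map with $s_t$ in place of $\hat s_t$.

\paragraph{Networks and trainers.}
All sizes are polynomial in a parameter $\lambda$. A \emph{network} is a Boolean circuit of fan-in two, size $\poly(\lambda)$ and depth at least one. It reads and writes real numbers in fixed point with $\poly(\lambda)$ bits. On such numbers, arithmetic, comparison, reduction modulo an integer, logarithms, and exponentials of polynomially bounded arguments have circuits of depth $\polylog(\lambda)$ that can be built in polynomial time \citep{bch86,reif86}. A neural network with $\ell$ layers of these operations and polynomial width therefore has depth $\ell\cdot\polylog(\lambda)$.

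A \emph{trainer} is a randomized polynomial-time algorithm that receives the description of the teacher and outputs networks. In the lower bounds it may be non-uniform. Its loss, optimizer and architecture are arbitrary.

\paragraph{Notational remark.}
A quantity is \emph{negligible} if it is at most $e^{-c\lambda}$ for some constant $c>0$. All statements are for large $\lambda$. Two laws are \emph{close} if their total variation distance is negligible. An event is \emph{overwhelming} if its complement has negligible probability. Norms are Euclidean unless marked otherwise.

\subsection{Multi-step Sampling and the Hardness Assumption}

A \emph{schedule} consists of rational times $T=t_K>\dots>t_0\ge0$ with $t_0\le1$, and $t_k'\in[0,t_k]$, each with $\poly(\lambda)$ bits. Algorithm~\ref{alg} is the sampler of \citet{jain25}, with a network $F_k$ in place of $\hat f(t'_{k-1},t_k,\cdot)$. The choice $t'_k=0$ gives the sampler of \citet{song23}. The \emph{total depth} $\sum_k\depth(F_k)$ measures latency.

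\begin{algorithm}[h]
\caption{Multi-step sampling with a student}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $x\sim\cN(0,I_d)$
\FOR{$k=K,\dots,1$}
\STATE Draw $z\sim\cN(0,I_d)$ and set $x\leftarrow e^{t'_{k-1}-t_{k-1}}F_k(x)+\sqrt{1-e^{2(t'_{k-1}-t_{k-1})}}\;z$
\ENDFOR
\STATE \textbf{Return} $x$
\end{algorithmic}
\end{algorithm}

A \emph{modulus} $N$ is a product of two distinct primes of $\lambda/2$ bits each. Random moduli come from any fixed RSA key generator.

\begin{assumption}[Sequential squaring with exponent $\beta\in(0,1)$]\label{ass}
There is $a_0$ such that the following holds for every integer $a\ge a_0$ and $X=\lambda^a$. Let a non-uniform randomized polynomial-time algorithm receive a random modulus $N$ and output a circuit $C$ of depth at most $X^\beta$. Then, for an independent uniform $w\in\Z_N^*$,
\[
\Pr\big[C(w)=w^{2^X}\bmod N\big]=\lambda^{-\omega(1)}.
\]
\end{assumption}

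This is the assumption of \citet{rsw96}, with preprocessing of $N$ allowed as in \citet{mt19}. Polynomial lower bounds will follow from any one $\beta>0$. The \emph{near-linear} form, which is the usual conjecture, asserts it for every $\beta<1$. In generic and algebraic models, speeding up repeated squaring is as hard as factoring \citep{rs20,klx20}.

\section{Main Results}

Fix $\alpha\in(0,1)$, to be thought of as small, and an integer $r\ge17/\alpha$. When Assumption~\ref{ass} is used, we also take $r\ge a_0$. Set
\begin{equation}\label{eq:par}
q=\lambda^r,\qquad n=q^r,\qquad Q=q^{12},\qquad L=q^{r+4},\qquad T=\lambda .
\end{equation}
Then $q^{17}\le L^\alpha$. Implied constants and polynomials may depend on $r$. An instance is described by a modulus $N$ and by a code that depends only on $\lambda$ and $r$. Every algorithm below receives this description. None receives the factors of $N$.

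\subsection{A Teacher with a One-step Student}

The first theorem needs no hardness assumption.

\begin{theorem}\label{thm:exist}
For every modulus $N$ there are a distribution $p_{data}$ on $\R^d$, with $d=\poly(\lambda)$, and a teacher $\hat s$ with the following properties.
\begin{enumerate}
\item[(a)] The data is a mixture of Gaussians with identity covariance and means in $[-e^4,e^4]^d$, and it can be sampled in polynomial time. The teacher is $L$-Lipschitz and $\varepsilon_{score}$ is negligible. The teacher is evaluated, to any polynomial number of bits, by a network of depth between $Q$ and $Q\polylog(\lambda)\le L^\alpha$ that can be built in polynomial time.
\item[(b)] Let $0\le t'\le t\le T$ and $x\sim p_t$. The law of $\hat f(t',t,x)$ is close to $p_{t'}$. There is a network $F$ of depth at most $Q$ such that $\E\|F(x)-\hat f(t',t,x)\|^2$ is negligible.
\item[(c)] If $t-t'\le1/L$, a network of depth $Q\polylog(\lambda)$ with negligible error in the same sense can be built in polynomial time.
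\end{enumerate}
\end{theorem}

\noindent\textit{Proof Sketch.}
A data point encodes a random residue $w_0$ and the chain $w_j=w_{j-1}^{2^Q}\bmod N$ for $j\le n$. Each bit is stored in a randomized code that passes from hidden to revealed within a time window of length $2/n$. The window of $w_j$ opens when that of $w_{j-1}$ closes, so the teacher only ever computes one link.

Given the factors of $N$, all links can be computed at once, and the ODE splits into independent blocks. The code has a nested structure. At distance about $q^{-i}$ from its threshold, only its lowest $i+1$ levels matter. The Lipschitz constant of a block is therefore nearly $L$ at its peak but has time integral below $L^\alpha$, which permits a shallow high-precision solver. The proof is in Appendix~\ref{app:exist}.

\subsection{Hardness of Training}

\begin{theorem}\label{thm:hard}
Under Assumption~\ref{ass}, every trainer has probability $\lambda^{-\omega(1)}$, over $N$ and its own randomness, of producing a schedule and networks $F_1,\dots,F_K$ of total depth at most $L^{\beta-\alpha}$ such that
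\begin{equation}\label{eq:weak}
\Pr_{x\sim p_{t_k}}\Big[\|F_k(x)-\hat f(t'_{k-1},t_k,x)\|\le L^{-1/2}\Big]\ge\frac1\lambda\qquad\text{for all }k.
\end{equation}
The same holds with the true consistency function $f$ in place of $\hat f$.
\end{theorem}

\noindent\textit{Proof Sketch.}
Given the first links of the chain of a challenge $w$, we re-randomize them and build a sample of $p_{t_k}$. The unknown links are hidden at that time, so they are not needed. One call to $F_k$ reveals further links, and these can be verified in parallel. Running through the schedule computes $w^{2^{nQ}}$ in too small a depth. The proof is in Appendix~\ref{app:hard}.

\medskip
Condition \eqref{eq:weak} asks for accuracy on only a $1/\lambda$ fraction of inputs. The theorem applies to any method whose goal is to approximate a flow map, including progressive distillation, regression on pairs of noise and sample, and teacher-free consistency training. Access to data does not help, since the trainer can generate data itself.

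\begin{corollary}\label{cor:steps}
Suppose that Assumption~\ref{ass} holds with $\beta=1-\alpha$. For the teacher of Theorem~\ref{thm:exist} and $t_0=1/L$:
\begin{enumerate}
\item[(i)] There is a student with $K=1$ and depth at most $L^\alpha$ whose output law is close to $p_{t_0}$.
\item[(ii)] A student with $K=O(LT)$, total depth at most $L^{1+\alpha}$ and output law close to $p_{t_0}$ can be built in polynomial time.
\item[(iii)] Efficiently trained students satisfying \eqref{eq:weak} need total depth greater than $L^{1-2\alpha}$. If each step has depth at most $L^\alpha$, they need $K>L^{1-3\alpha}$ steps.
\end{enumerate}
\end{corollary}

So the step size $1/L$ of \citet{jain25} cannot be increased by a power of $L$ by any efficient method that works for all teachers. This remains true for teachers whose long jumps are both accurate and representable.

We can also state the result in terms of the loss. Take a training grid $0=t_0<\dots<t_M=T$ with gaps at least $1/\poly(\lambda)$. Let $F_0$ be the identity and let $F_1,\dots,F_M$ be networks. Define $\varepsilon_{cd}$ as the smallest number with
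\begin{equation}\label{eq:cd}
\E_{x\sim p_{t_i}}\big\|F_i(x)-F_{i-1}\big(\hat f(t_{i-1},t_i,x)\big)\big\|^2\le\varepsilon_{cd}^2\,(t_i-t_{i-1})^2\qquad\text{for all }i.
\end{equation}
This is the usual hypothesis on consistency distillation \citep{lyu24,jain25}, with an exact ODE solver.

\begin{corollary}\label{cor:loss}
There are networks of depth at most $Q$ with negligible $\varepsilon_{cd}$. Under Assumption~\ref{ass}, every trainer has probability $\lambda^{-\omega(1)}$ of finding networks of depth at most $L^{\beta-\alpha}$ with $\varepsilon_{cd}\le1/(4T\sqrt L)$.
\end{corollary}

\subsection{Students That Need Not Follow the Trajectory}\label{sec:free}

The difficulty in Theorem~\ref{thm:hard} comes from the prescribed pairing of noise and sample. It disappears if the student may choose its own pairing.

\begin{theorem}\label{thm:gen}
For the data of Theorem~\ref{thm:exist}, a polynomial-time algorithm outputs, with overwhelming probability, a network $G$ of depth $\polylog(\lambda)$ such that the law of $G(\omega)+z$ is close to $p_{data}$. Here $\omega$ is a string of uniform bits and $z\sim\cN(0,I_d)$.
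\end{theorem}

A prompt removes this freedom. Let the data, teacher and student also depend on a prompt $w_0\in\Z_N$. A \emph{weak sampler} is a network that takes the prompt and random bits and has the following property for some $t_0\le1$. For a uniform prompt, its output can be coupled with a sample of $p_{t_0}(\cdot\mid w_0)$ so that the two are within distance $L^{-1/2}$ with probability at least $1/\lambda$. A multi-step sampler counts as a single network, and no relation to the ODE is required.

\begin{theorem}\label{thm:prompt}
Under Assumption~\ref{ass}, there are two families of prompted models as follows.
\begin{enumerate}
\item[(a)] In the first, Theorem~\ref{thm:exist} holds for every prompt, with networks that take the prompt as input. The true score is also $L$-Lipschitz. Every trainer has probability $\lambda^{-\omega(1)}$ of finding a weak sampler of depth at most $L^{\beta-\alpha}$.
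\item[(b)] In the second, $p_{data}(\cdot\mid w_0)$ is a single Gaussian with identity covariance, and $\ell=\log m_2$ is $\Theta(n\lambda)$. On any horizon $\poly(\lambda)$, the teacher is $2$-Lipschitz with negligible error, and the map $f(t',t,\cdot)$ is a translation. Both have networks of depth at most $\ell^\alpha$. Every trainer has probability $\lambda^{-\omega(1)}$ of finding a weak sampler of depth at most $\ell^{\beta-\alpha}$.
\end{enumerate}
\end{theorem}

Part (b) uses exponentially large means. It shows that the obstruction persists when the consistency function is $1$-Lipschitz. Both theorems are proved in Appendix~\ref{app:free}.

\section{Conclusions}

The number of steps of a consistency model can be dictated by the cost of training alone. In our examples one step is enough for both accuracy and expressiveness, yet under near-linear sequential squaring an efficient trainer needs nearly $L$ steps.

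These are worst-case results, and $L$ is a small power of $d$. The optimal dependence on $d$ remains open. We have not shown that the student of Theorem~\ref{thm:exist} has a polynomial Lipschitz constant. The generator of Theorem~\ref{thm:gen} is found algebraically, and we do not claim that a particular distribution matching loss would find it. A natural next step is to identify conditions on the data under which a small consistency loss can be reached efficiently.

\appendix

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

We first build a code with a sharp threshold, then analyze the flow of one codeword, and finally assemble the data and the teacher.

\subsection{Codes and three operations}

A \emph{code} is a pair of laws $P_+,P_-$ on $\{\pm1\}^m$. To encode a bit $b\in\{\pm1\}$ is to draw $\xi\sim P_b$. For $y\in\R^m$ define
\[
Z_b(y)=\E_{P_b}e^{\langle y,\xi\rangle},\quad u=\tfrac12\log\frac{Z_+}{Z_-},\quad\theta=\tanh u,\quad\mu_b=\nabla\log Z_b,\quad\mu=\nabla\log(Z_++Z_-).
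\]
With $\bar\mu=(\mu_++\mu_-)/2$, we have $\mu_b=\bar\mu+b\nabla u$ and $\mu=\bar\mu+\theta\nabla u$.

At signal-to-noise ratio $\gamma>0$ one observes $y=\gamma\xi+\sqrt\gamma z$. Let $\Pi_\gamma$ be the law of $y$ for uniform $b$. Then $\theta(y)=\E[b\mid y]$ and $\mu_b(y)=\E[\xi\mid y,b]$, and the law of $y$ given $b$ is $(1+b\theta)\Pi_\gamma$. Put
\[
\eta(\gamma)=\E\theta^2=1-\E(b-\theta)^2 .
\]
The code is \emph{hidden} at $\gamma$ if $\eta\le e^{-\lambda}$, and \emph{revealed} if $\eta\ge1-e^{-\lambda}$. By the Cauchy--Schwarz and Markov inequalities, for each $b$,
\begin{equation}\label{eq:hr}
\begin{aligned}
\text{hidden}&\ \Longrightarrow\ \text{the law of $y$ given $b$ is close to }\Pi_\gamma,\\
\text{revealed}&\ \Longrightarrow\ \text{given $b$, the event }b\,u(y)\ge3\text{ is overwhelming.}
\end{aligned}
\end{equation}

All our codes arise from the trivial code $\xi=b$ by the operations below. Each derives some bits from $b$ and encodes them independently with the old code.
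\begin{itemize}
\item $\Flip$ negates $b$ with probability $1/4$. The new $\theta$ is $\theta/2$, and the new $\eta$ is $\eta/4$.
\item $\Xor$ writes $b=b_1b_2$ with $b_1$ uniform. The new $\theta$ is $\theta(y_1)\theta(y_2)$, and the new $\eta$ is $\eta^2$.
\item $\Rep_k$ makes $k$ copies of $b$. The new $u$ is $S=\sum_{i\le k}u(y_i)$.
\end{itemize}
Since $1+b\theta=e^{bu}\sech u$, the law of $(y_1,\dots,y_k)$ after $\Rep_k$ is
\begin{equation}\label{eq:rep}
\cosh(S)\,\nu^{\otimes k},\qquad\text{where }\nu=\sech(u)\,\Pi_\gamma .
\end{equation}
By induction, the law of $u$ under $\Pi_\gamma$ is symmetric for all our codes.

\begin{lemma}\label{lem:smooth}
Suppose a code is built by $J$ operations, and let $\Gamma$ be the product of its repetition factors. Then $\|\nabla u\|^2\le\Gamma$ everywhere, and $\mu_+,\mu_-,\mu$ are $(2J+1)\Gamma$-Lipschitz.
\end{lemma}
\begin{proof}
For the trivial code, $\|\nabla u\|=1$ and $\mu_b$ is constant. $\Rep_k$ multiplies the bound on $\|\nabla u\|^2$ by $k$. Under $\Flip$, the derivative of the new $u$ in the old one is $(1-\theta^2)/(2-\theta^2/2)\le1$. Under $\Xor$, the absolute values of the two partial derivatives sum to $(|\theta_1|+|\theta_2|)/(1+|\theta_1\theta_2|)\le1$. This proves the first claim.

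The Jacobian of $\mu_b$ is the covariance of $\xi$ under $P_b$ tilted by $e^{\langle y,\xi\rangle}$. Given the derived bits $b_i$, the parts of $\xi$ remain independent under the tilt, with means $\bar\mu(y_i)+b_i\nabla u(y_i)$. The covariance of these means is zero for $\Rep_k$ and has trace at most $2\Gamma$ for the other two operations. By the law of total covariance, each operation adds at most $2\Gamma$ to the operator norm. Mixing over $b$ adds at most $\Gamma$ in the same way.
\end{proof}

The next lemma shows that repetition gains a factor of order $k$ in sharpness, which matches its cost in Lemma~\ref{lem:smooth}.

\begin{lemma}\label{lem:rep}
For each of our codes, $\eta'(\gamma)=\E\|\nabla\theta\|^2\ge0$. Let $\cE_k(\gamma)$ be the value of $1-\eta$ after applying $\Rep_k$. Then
\begin{equation}\label{eq:Ek}
(1-\eta)^{2k}\le\cE_k\le(1-\eta)^{k/2}.
\end{equation}
If $|\theta|\le1/2$ everywhere and $k\ge3$ is odd, then $-(\log\cE_k)'\ge k\eta'/7$.
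\end{lemma}
\begin{proof}
The formula for $\eta'$ is standard, and we include its proof. Let $Z=(Z_++Z_-)/2$. The density of $\Pi_\gamma$ is $Ze^{-m\gamma/2}$ times that of $\cN(0,\gamma I)$. Both $Z$ and $Z\theta$ are annihilated by $\Delta-m$, so $(\Delta-m)(Z\theta^2)=2Z\|\nabla\theta\|^2$. The heat equation gives the formula.

The mass $|\nu|=\E\sqrt{1-\theta^2}$ lies between $1-\eta$ and $\sqrt{1-\eta}$. By \eqref{eq:rep}, $\E\sech S=|\nu|^k$. Since $\cE_k=\E\sech^2S$, we get $|\nu|^{2k}\le\cE_k\le|\nu|^k$, which proves \eqref{eq:Ek}.

Now apply the derivative formula to the repeated code and use $\nabla\theta=\sech^2(u)\nabla u$:
\[
-\cE_k'=k\int\sech^3(S)\,\|\nabla u(y_1)\|^2\,d\nu^{\otimes k}
=k\int\big(\sech S\,\cosh u(y_1)\big)^3\|\nabla\theta(y_1)\|^2\,d\Pi_\gamma\,d\nu^{\otimes(k-1)}.
\]
Let $S'=S-u(y_1)$. Then
\[
\sech S\,\cosh u(y_1)=\frac{\sech S'}{1+\theta(y_1)\tanh S'}\ge\frac23\sech S',
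\qquad\text{so}\qquad
-\cE_k'\ge\frac8{27}k\eta'\int\sech^3(S')\,d\nu^{\otimes(k-1)}.
\]
The image of $\nu$ under $u$ is symmetric, so its Fourier transform is real. As $k-1$ is even, the image of $\nu^{\otimes(k-1)}$ under $S'$ has a nonnegative Fourier transform. The function $2\sech^3-\sech=-\sech''$ also has a nonnegative transform, namely $\pi\omega^2\sech(\pi\omega/2)$. By Fourier inversion,
\[
\int\sech^3(S')\,d\nu^{\otimes(k-1)}\ge\tfrac12\int\sech(S')\,d\nu^{\otimes(k-1)}=\tfrac12\cE_{k-1}\ge\tfrac12\cE_k .
\]
The last inequality holds because an extra observation cannot increase the mean squared error. Finally, $4/27>1/7$.
\end{proof}

\subsection{A code with nested thresholds}

\begin{lemma}\label{lem:sharp}
Suppose $\eta(\gamma_+)\ge1/2$ and $\eta(\gamma_+)-\eta(\gamma_-)\ge1/(4q)$. Then $O(\log\lambda)$ further operations, whose repetition factors have product $O(q\lambda^2\log\lambda)$, give a code that is hidden at $\gamma_-$ and revealed at $\gamma_+$.
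\end{lemma}
\begin{proof}
Call a code \emph{ready} if $|\theta|\le1/2$ everywhere and $\eta(\gamma_+)\ge1/30$. Its \emph{gap} is $g=\eta(\gamma_+)-\eta(\gamma_-)$. One $\Flip$ makes the given code ready, with $g\ge1/(16q)$.

Apply $\Rep_k$ to a ready code, with $k\ge60$ odd, and let $\Lambda=-\log(1-\cE_k)$. By \eqref{eq:Ek}, $2^{-k}\le\cE_k(\gamma_+)\le1/2$, so $2^{-k}\le\Lambda(\gamma_+)<1$. The function $-\log(1-x)/x$ is increasing, so Lemma~\ref{lem:rep} gives
\[
\frac{\Lambda(\gamma_-)}{\Lambda(\gamma_+)}\ge\frac{\cE_k(\gamma_-)}{\cE_k(\gamma_+)}\ge e^{kg/7}.
\]
Each $\Xor$ doubles $-\log\eta$ at every $\gamma$. Apply it until $-\log\eta(\gamma_+)\in[1,2)$, which takes at most $k$ applications. Call this whole procedure a \emph{$k$-round}. Afterwards,
\begin{equation}\label{eq:round}
\eta(\gamma_+)\ge e^{-2},\qquad\eta(\gamma_-)\le e^{-kg/7}\eta(\gamma_+),\qquad\eta(\gamma_-)\le\exp(-e^{kg/7}).
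\end{equation}
A further $\Flip$ gives a ready code with gap at least
\[
\tfrac1{30}\big(1-e^{-kg/7}\big)\ge\min\{1/60,\;kg/420\}.
\]

Fix an odd constant $k\ge420^{r+1}$. After $h=\lceil\log(16q)/\log(k/420)\rceil=O(\log\lambda)$ rounds, each followed by $\Flip$, the gap is at least $1/60$. The repetition factors so far have product $k^h\le k(16q)^{1+1/r}=O(q\lambda)$.

Next perform one $k_*$-round, where $k_*$ is the least odd integer above $420\log(2\lambda)$. By \eqref{eq:round}, $\eta(\gamma_+)\ge e^{-2}$ and $\eta(\gamma_-)\le e^{-2\lambda}$. Finish with $\Rep_{16\lambda}$. By \eqref{eq:Ek}, the resulting code satisfies
\[
1-\eta(\gamma_+)\le(1-e^{-2})^{8\lambda}\le e^{-\lambda},\qquad\eta(\gamma_-)\le32\lambda e^{-2\lambda}\le e^{-\lambda}.\qedhere
\]
\end{proof}

From now on we write $\gamma=e^{2\tau}$ and speak of a code being hidden or revealed at $\tau$.

\begin{lemma}\label{lem:nested}
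There are closed intervals $[-1,1]=I_0\supset I_1\supset\dots\supset I_r$ with $|I_i|=2q^{-i}$, and codes $\cC_1,\dots,\cC_r$, each obtained from the previous one by further operations, such that for $1\le i\le r$:
\begin{enumerate}
\item[(i)] $\cC_i$ is hidden for $\tau\le\min I_i$ and revealed for $\tau\ge\max I_i$.
\item[(ii)] For $\cC_i$, we have $\|\nabla u\|^2\le q^{i+3}$, and $\mu_\pm,\mu$ are $q^{i+3}$-Lipschitz.
\item[(iii)] $\cC_i$ has length $\poly(\lambda)$. Encoding has a network of depth $\polylog(\lambda)$. So does evaluating $u,\mu_\pm,\mu$ to $\poly(\lambda)$ bits on inputs of norm $\poly(\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cC_0$ be the trivial code. It has $\gamma/(1+\gamma)\le\eta(\gamma)\le\gamma+\gamma^2$, by comparison with the best linear estimator and by $|\tanh y|\le|y|$. So its $\eta$ rises from at most $1/2$ to at least $3/4$ across $I_0$.

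Suppose the same holds for $\cC_i$ on $I_i$, and cut $I_i$ into $q$ equal parts. The parts whose right endpoint has $\eta\ge1/2$ account for a rise of at least $1/4$. One of them accounts for at least $1/(4q)$. Call it $I_{i+1}$ and apply Lemma~\ref{lem:sharp} to obtain $\cC_{i+1}$. Monotonicity of $\eta$ gives (i), so the induction continues.

For $\cC_i$ we have $J=O(\log\lambda)$ and $(2J+1)\Gamma\le(q\lambda^3)^i\le q^{i+3}$. Lemma~\ref{lem:smooth} gives (ii). The length is at most $2^J\Gamma$, and encoding takes $J$ stages. The pair $Z_\pm$ is computed from the numbers $e^{\pm y_l}$ in $J$ stages of positive sums and products. The derivative $\partial_lZ_b$ is the difference of two such evaluations, with $e^{-y_l}$ or $e^{y_l}$ replaced by zero. This gives (iii).
\end{proof}

\subsection{The flow of one block}

Let $\pi_{b,\tau}$ be the law of $x=e^\tau\xi+z$, where $\xi$ encodes $b$ with $\cC_r$ and $\tau\le4$. Then $y=e^\tau x$ is the observation considered above. As $\tau$ increases, these laws are transported by the probability flow
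\[
\frac{dx}{d\tau}=v_{b,\tau}(x):=e^\tau\mu_b(e^\tau x),\qquad\text{and}\qquad\nabla\log\pi_{b,\tau}(x)=-x+v_{b,\tau}(x).
\]

We replace $v$ by a \emph{truncated velocity} $\tilde v$. For $\tau\in I_r$, set $\tilde v_{b,\tau}=v_{b,\tau}$. Otherwise let $i\ge1$ be the least index with $\tau\notin I_i$. A codeword of $\cC_r$ is a concatenation of codewords of $\cC_i$, which are independent given the bits they encode. On each such part $x'$, let $\tilde v_{b,\tau}$ equal $e^\tau\mu(e^\tau x')$, where $\mu$ belongs to $\cC_i$. Outside $I_r$, the truncated velocity does not depend on $b$.

\begin{lemma}\label{lem:trunc}
Uniformly in $b$ and $\tau\le4$, the error $\E_{\pi_{b,\tau}}\|\tilde v_{b,\tau}-v_{b,\tau}\|^2$ is negligible. If $\tau_0\le\tau_1\le4$ and $\tau_1-\tau_0\le T$, the flow of $\tilde v_b$ maps $\pi_{b,\tau_0}$ to a law close to $\pi_{b,\tau_1}$.
\end{lemma}
\begin{proof}
Let $\tau\notin I_r$ and let $i$ be as above, so that $\cC_i$ is hidden or revealed at $\tau$. For this code and a uniform bit $b'$,
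\[
\E\|\mu_{b'}-\mu\|^2=\E\big[(1-\theta^2)\|\nabla u\|^2\big]=\E\langle\nabla\theta,\nabla u\rangle .
\]
If the code is revealed, the middle expression is negligible. If it is hidden, integrate the last expression by parts. Using $|\Delta u|\le m$, $\|\nabla u\|^2\le m$ and $\E\|\nabla\log\Pi_\gamma\|^2\le m/\gamma$, we get
\[
-\E\big[\theta\,(\Delta u+\langle\nabla u,\nabla\log\Pi_\gamma\rangle)\big]\le\sqrt\eta\;m\,(1+\gamma^{-1/2}).
\]
In both cases $\gamma\,\E\|\mu_{b'}-\mu\|^2$ is negligible. Conditioning on either value of $b'$ costs a factor of at most two. On a part $x'$ that encodes $b'$, the true velocity is $\E[e^\tau\mu_{b'}(e^\tau x')\mid x,b]$. Jensen's inequality and a sum over the parts prove the first claim.

For the second claim we use a transport estimate of the type in \citet{huang25}, which avoids Gr\"onwall's inequality. Write $\pi=\pi_{b,\tau}$, $\zeta=\tilde v-v$ and $D=\dv(\pi\zeta)/\pi$. Take a smooth compactly supported $\psi$ with $|\psi|\le1$, and let $\psi_\tau$ be its composition with the flow of $\tilde v$ from $\tau$ to $\tau_1$. Then $\partial_\tau\psi_\tau+\langle\tilde v,\nabla\psi_\tau\rangle=0$, so
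\[
\Big|\frac d{d\tau}\int\psi_\tau\,d\pi\Big|=\Big|\int\psi_\tau D\,d\pi\Big|\le\|D\|_{L^2(\pi)} .
\]
Another integration by parts gives
\[
\E D^2=-\E\langle\zeta,\nabla D\rangle\le\|\zeta\|_{L^2(\pi)}\|\nabla D\|_{L^2(\pi)}.
\]
Here $D=\dv\zeta+\langle\zeta,v-x\rangle$. The entries of $v$, $\tilde v$ and their first two derivatives in $x$ are cumulants of $\pm1$ variables times powers of $e^\tau$, so they are $O(1)$. Hence $\|\nabla D\|_{L^2(\pi)}\le\poly(\lambda)$, and $\|D\|_{L^2(\pi)}$ is negligible. Integrating over $\tau$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:solver}
For $b,\tau_0,\tau_1$ as above, the flow of $\tilde v_b$ on inputs of norm $\poly(\lambda)$ is computed to error $e^{-\lambda}$ by a network of depth $q^{11}\polylog(\lambda)$. The network can be built in polynomial time.
\end{lemma}
\begin{proof}
We use Picard iteration with polynomial collocation \citep{lsv18}. Let $P=q^6$, and let $H=O(\log P)$ be the Lebesgue constant of interpolation at $P$ Chebyshev nodes.

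The Lipschitz constant of $\tilde v_{b,\tau}$ is at most $e^8q^4$ outside $I_1$. It is at most $e^8q^{i+3}$ on $I_{i-1}\setminus I_i$, and at most $e^8q^{r+3}$ on $I_r$. The integral of these bounds over $[\tau_0,\tau_1]$ is at most $e^8(T+2r)q^4$. We can therefore cut the interval into at most $q^5$ \emph{stretches} such that, on each, $\tilde v$ is given by one formula and the length times the Lipschitz constant is at most $1/(2H)$.

For complex $y$ with $\|\mathrm{Im}\,y\|_1\le1$, we have $\mathrm{Re}\,Z_b(y)\ge\cos(1)Z_b(\mathrm{Re}\,y)$. On that region the coordinates of $\mu_b$ and $\mu$ are thus holomorphic, with modulus below $2$. So each formula for $\tilde v$ is holomorphic and polynomially bounded within distance $1/\poly(\lambda)$ of the points $(\tau,x(\tau))$ of the exact solution. By Cauchy's existence theorem, $x'(\tau)$ extends holomorphically, with a polynomial bound, to a disc of radius $2\delta=1/\poly(\lambda)$ around each point of a stretch.

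Cut each stretch into cells of length at most $\delta$. Let $\mathcal I$ denote interpolation at $P$ Chebyshev nodes on each cell. Comparison with the Taylor polynomial gives $\sup\|\mathcal Ix'-x'\|\le\poly(\lambda)2^{-P}$.

Suppose a stretch starts at $\sigma$, with a computed value $\tilde x$ of error $\epsilon$. Starting from the constant path, iterate
\[
x^{(l+1)}(\tau)=\tilde x+\int_\sigma^\tau\mathcal I\big[\tilde v(x^{(l)})\big].
\]
One iteration evaluates $\tilde v$ at all nodes in parallel and applies a fixed linear map, so it has depth $\polylog(\lambda)$. With $\poly(\lambda)$ bits of precision, the uniform errors satisfy
\[
\epsilon_{l+1}\le\epsilon+\epsilon_l/2+\poly(\lambda)2^{-P},\qquad\epsilon_0\le\poly(\lambda).
\]
After $P$ iterations the error is at most $2\epsilon+\poly(\lambda)2^{-P}$. After all stretches it is at most $\poly(\lambda)2^{q^5-P}\le e^{-\lambda}$. There are at most $q^5P=q^{11}$ iterations in total.
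\end{proof}

\subsection{The data and the teacher}

\paragraph{Data.}
Draw a uniform \emph{seed} $c$ of $2\lambda$ bits, identifying bits with signs, and read it as an integer. Put
\[
w_0=c\bmod N,\qquad w_j=w_{j-1}^{2^Q}\bmod N\quad(1\le j\le n).
\]
\emph{Layer $0$} has one block for each bit of $c$, encoded by $\Rep_\lambda$ applied to the trivial code. \emph{Layer $j\ge1$} has one block for each of the $\lambda$ bits of $w_j$, encoded by $\cC_r$. The encodings are independent given $c$. Write $I_r=[\tau_-,\tau_+]$, so that $\tau_+-\tau_-=2/n$, and set
\[
\tau_0(t)=4-t,\qquad\tau_j(t)=\tau_++3-2j/n-t\quad(j\ge1).
\]
To get a data point, multiply layer $j$ by $e^{\tau_j(0)}\le e^4$ and add $\cN(0,I_d)$. Under $p_t$, a block of layer $j$ is then $e^{\tau_j(t)}\xi+z$. We always evaluate $u$, $\mu$ and $\bar\mu$ for such a block at $e^{\tau_j(t)}$ times its value.

Layer $j\ge1$ is \emph{active} when $\tau_j(t)\in I_r$. Let $j(t)$ be the number of $j\in\{1,\dots,n\}$ with $t\le3-2j/n$. The following facts are immediate.
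\begin{itemize}
\item Layers $1,\dots,j(t)$ are revealed, and the layers from $j(t)+2$ on are hidden.
\item For $t\ge3$ all layers $j\ge1$ are hidden. For $t\le1$ we have $j(t)=n$.
\item For $t\le3$ layer $0$ is revealed, since \eqref{eq:Ek} gives $1-\eta\le(1+e^2)^{-\lambda/2}$. In particular, the layer before an active layer is always revealed.
\end{itemize}

\paragraph{Teacher.}
Set $\hat s_t(x)=-x+V_t(x)$, so that \eqref{eq:ode} reads $dx/dt=-V_t(x)$. On a block of layer $0$, let $V_t=e^{\tau_0}\mu$, whose coordinates all equal $e^{\tau_0}\tanh u$. On a block of an inactive layer $j\ge1$, let $V_t$ be the truncated velocity.

If layer $j$ is active, let $u_1,u_2,\dots$ be the values of $u$ on the blocks of layer $j-1$. Read their signs as an integer and square it $Q$ times modulo $N$. Call the resulting bits $\hat b_1,\dots,\hat b_\lambda$. On block $l$ of layer $j$, set
\[
V_t=e^{\tau_j}\big(\bar\mu+\chi\,\hat b_l\,\nabla u\big),\qquad\chi=\min\{1,\min_i|u_i|\}.
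\]
If every block of layer $j-1$ has $bu\ge1$, where $b$ is its true bit, then $\chi=1$ and $\hat b$ is correct. In that case $V_t$ equals $v_{b,\tau_j}$ exactly on each block of layer $j$.

\paragraph{A reference law.}
Let $\hat c(x)$ be the vector of signs of $u$ on layer $0$. Define $p_t^*$ by drawing layer $0$ from its marginal under $p_t$, and then drawing the other layers from their conditional law under $p_t$ given $c=\hat c(x)$. By symmetry, $\hat c$ is uniform.

The laws $p_t^*$ and $p_t$ are close. For $t\le3$, this holds because $\hat c=c$ is overwhelming. For $t\ge3$, it holds because by \eqref{eq:hr} the conditional law of the other layers is close to a law that does not depend on $c$. Also by \eqref{eq:hr}, the following event is overwhelming under $p_t^*$, where the bits $b$ are those of the chain of $\hat c(x)$:
\begin{equation}\label{eq:R}
bu\ge3\ \text{ on every block of layers }1,\dots,j(t),\text{ and of layer $0$ if }t\le3 .
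\end{equation}

\subsection{Proving Theorem~\ref{thm:exist}}

\begin{proof}[Proof of (a)]
The claims about the data and the network follow from the construction and Lemma~\ref{lem:nested}(iii).

For the Lipschitz bound, the map $(u_i)_i\mapsto\chi\hat b$ is $1$-Lipschitz in the sup norm. This is clear between two inputs with the same signs. If the sign of some $u_i$ differs, then
\[
\|\chi\hat b-\chi'\hat b'\|_\infty\le\chi+\chi'\le|u_i|+|u_i'|=|u_i-u_i'|.
\]
For fixed $\chi\hat b_l$, the field $\bar\mu+\chi\hat b_l\nabla u$ is a convex combination of $\mu_+$ and $\mu_-$. By Lemma~\ref{lem:nested}(ii), layer $j$ of $V_t$ is therefore $e^8q^{r+3}$-Lipschitz in layer $j$ of $x$, and $e^8\sqrt\lambda\,q^{r+3}$-Lipschitz in layer $j-1$. Hence $\hat s_t$ has Lipschitz constant at most $1+e^8(1+\sqrt\lambda)q^{r+3}\le L$.

For accuracy, consider a block of a layer $j\ge1$ with bit $b$. On it, $s_t(x)+x=\E[v_{b,\tau_j}\mid x]$. By Jensen's inequality it suffices to bound $\E\|V_t-v_{b,\tau_j}\|^2$. For an inactive layer, use Lemma~\ref{lem:trunc}. For an active layer, the two fields are polynomially bounded and, by \eqref{eq:hr}, equal with overwhelming probability.

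On block $i$ of layer $0$, the error is $O(\sqrt\lambda)\,|\delta_i|$, where $\delta_i=\E[c_i\mid x]-\theta_i$. For $t\le3$, we have $\E\delta_i^2\le\E(c_i-\theta_i)^2\le e^{-\lambda}$. For $t\ge3$, use $\E\delta_i^2=\E[(c_i-\theta_i)\delta_i(x)]$. The law of $(c,x)$ is close to one in which the other layers are independent of $c$ and layer $0$. Under that law this bounded integrand has mean zero. So the error is negligible in both cases.
\end{proof}

\begin{proof}[Proof of (b)]
Given $x$ at time $t$, define the \emph{decoupled flow} as follows. Layer $0$ follows the teacher. Every other block follows $\tilde v_b$, where $b$ is its bit in the chain of $\hat c(x)$.

On layer $0$ the teacher is the exact probability flow of the marginal. It preserves $\hat c$, because the velocity of a block vanishes on the hyperplane $u=0$. Start from $x\sim p_t^*$ and condition on layer $0$. The other blocks are then independent, with laws $\pi_{b,\tau_j(t)}$. By Lemma~\ref{lem:trunc}, the law of the decoupled flow at each time $t''\le t$ is close to $p^*_{t''}$. H%
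ence \eqref{eq:R} holds with overwhelming probability at all points of any time grid of polynomial size.

The event $\|x\|\le d$ is overwhelming, and on it each $u$ changes at speed $\poly(\lambda)$ along the decoupled flow. Take a fine enough grid that includes $t$, $t'$ and the endpoints of the active windows between them. Then, with overwhelming probability, $bu\ge1$ on layer $j-1$ throughout the part of $[t',t]$ in which layer $j$ is active, for every $j$. On this event the decoupled trajectory solves the teacher's ODE, so by uniqueness it is the teacher's trajectory. Since $p_t^*$ is close to $p_t$, the same holds for $x\sim p_t$, and the law of $\hat f(t',t,x)$ is close to $p_{t'}$.

It remains to compute the decoupled flow. Let $e_j\in\{1,\dots,\varphi(N)\}$ be congruent to $2^{jQ}$ modulo $\varphi(N)$. As $N$ is squarefree, $w_j=w_0^{e_j}\bmod N$ for every $w_0$. The network $F$ has the numbers $e_j$ built in, and this is the only use of the factors of $N$.

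The network reads $\hat c(x)$, which rounding changes with negligible probability. It computes all $w_j$ in parallel in depth $\lambda\polylog(\lambda)$. It then runs Lemma~\ref{lem:solver} on all blocks in parallel, for both values of $b$, and selects the right outputs. The proof of that lemma also covers layer $0$, whose velocity is $e^8\lambda$-Lipschitz. The depth is at most $q^{11}\polylog(\lambda)\le Q$.

Finally, clip the coordinates of inputs and outputs to $[-2d,2d]$. The error is negligible on an overwhelming event. Its fourth moment is polynomial, since $\|\hat f(t',t,x)-x\|\le e^4\sqrt d$. So the mean squared error is negligible.
\end{proof}

\begin{proof}[Proof of (c)]
Since $1/L<2/n$, only layers $j(t)+1$ and $j(t)+2$ can be active for a positive time in $[t',t]$. The decoupled flow does not depend on the bits of any other layer. Read layer $j(t)$ from the signs of $u$. This is correct by definition if $j(t)=0$, and with overwhelming probability by \eqref{eq:R} otherwise. Compute the next two links by $2Q$ squarings, and continue as in (b).
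\end{proof}

\section{Proof of Theorem~\ref{thm:hard} and Its Corollaries}\label{app:hard}

\subsection{Flow maps continue the chain of their input}

\begin{lemma}\label{lem:chain}
Let $x\sim p_t$, and let $x'$ be either $\hat f(t',t,x)$ or $f(t',t,x)$. With overwhelming probability, the following holds for every point within distance $L^{-1/2}$ of $x'$: the signs of $u$ at time $t'$ on layers $1,\dots,j(t')$ spell out the chain of $\hat c(x)$.
\end{lemma}
\begin{proof}
In both cases the law of $x'$ is close to $p_{t'}^*$, so $x'$ satisfies \eqref{eq:R} with overwhelming probability. Moving by $L^{-1/2}$ changes each $u$ by at most $e^4\sqrt{q^{r+3}/L}<1$. It remains to show that $\hat c(x')=\hat c(x)$. We have already seen this for $\hat f$.

For $f$, let $Y$ be $\lambda^{-1/2}$ times the sum of the coordinates of a block of layer $0$. Let $\Psi_t$ be its distribution function under $p_t$. Then $\Psi_t'\le1$, and the sign of $Y$ is the sign of $\Psi_t(Y)-1/2$. The teacher's flow is the exact one-dimensional flow for $Y$, so it keeps $\Psi_t(Y)$ constant. Along the true flow, therefore,
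\[
\Big|\frac d{dt}\Psi_t(Y)\Big|\le\|\hat s_t-s_t\|,
\]
and the expected total change is at most $T\varepsilon_{score}$. The initial value is uniform on $[0,1]$. So the sign changes with probability at most $3\sqrt{T\varepsilon_{score}}$. A union bound over the blocks finishes the proof.
\end{proof}

We will also need to turn residues into seeds. For $w\in\Z_N^*$, a \emph{random lift} is the seed $w+NU$, with $U$ uniform on $\{0,\dots,\lfloor2^{2\lambda}/N\rfloor-1\}$. If $w$ is uniform, its lift is uniform on all but a negligible fraction of the seeds.

\subsection{Proving Theorem~\ref{thm:hard}}

\begin{proof}
Given $N$, run the trainer, and abort if the total depth exceeds $L^{\beta-\alpha}$. We build a circuit which, if \eqref{eq:weak} holds, maps any given $w_0\in\Z_N^*$ to $w_n=w_0^{2^{nQ}}\bmod N$ with overwhelming probability. All its random choices are independent of $w_0$. They are made during preprocessing and built into the circuit.

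The circuit has stages $k=K,\dots,1$. Stage $k$ starts with $w_0,\dots,w_j$, where $j=j(t_k)$, and extends this list to index $j(t'_{k-1})\ge j(t_{k-1})$. This suffices, because $j(T)=0$ and $j(t_0')=n$. If $j=n$ the stage does nothing. Otherwise it computes $w_{j+1}$ by $Q$ squarings, and then runs $\lambda^2$ independent copies of the following trial in parallel.
\begin{enumerate}
\item Take a uniform $\rho_0\in\Z_N^*$, whose chain $(\rho_i)$ and inverses $(\rho_i^{-1})$ were computed during preprocessing. Let $c$ be a random lift of $w_0\rho_0$. The chain of $c$ is $(w_i\rho_i)$, and it is known up to index $j+1$.
\item Build a point $x$. Draw each block of layer $0$ from its marginal at time $t_k$, and negate it if needed so that $\hat c(x)=c$. Draw layers $1,\dots,j+1$ from the laws $\pi_{b,\tau}$ with the known bits. Draw the later layers with independent uniform bits. Both versions of every block are sampled in advance, so this step is only a selection.
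\item Compute $F_k(x)$ and clip its coordinates to $[-3d,3d]$. Read layers $1,\dots,j(t'_{k-1})$ from the signs of $u$, and multiply the $i$th number by $\rho_i^{-1}$.
\item Check in parallel that each number is the $2^Q$th power of the previous one, starting from $w_0$.
\end{enumerate}
The stage returns the first list that passes the check. Any such list is correct.

The seed $c$ is close to uniform, and the later layers are hidden. Hence the law of $x$ is close to $p^*_{t_k}$, and so to $p_{t_k}$. By \eqref{eq:weak} and Lemma~\ref{lem:chain}, a trial succeeds with probability at least $1/(2\lambda)$. A stage thus fails with probability at most $e^{-\lambda/2}$.

Stage $k$ has depth at most $\depth(F_k)+Q\polylog(\lambda)\le q^{13}\depth(F_k)$. The whole circuit has polynomial size and depth at most
\[
q^{13}L^{\beta-\alpha}\le q^{13+(r+4)\beta-17}\le n^\beta\le(nQ)^\beta .
\]
Since $nQ=\lambda^{r(r+12)}$, Assumption~\ref{ass} shows that the trainer succeeds with probability $\lambda^{-\omega(1)}$.
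\end{proof}

\subsection{Proving the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:steps}]
The law $p_T$ is close to $\cN(0,I_d)$, since its means have norm at most $e^{4-T}\sqrt d$. Choose $t_k-t_k'=1/(2L)$. Start one step of Algorithm~\ref{alg} from $p_{t_k}$, with a network from Theorem~\ref{thm:exist}. The added noise has variance $\Omega(1/L)$, so replacing the network by $\hat f$ changes the output law by a negligible amount in total variation. By part (b), that law is close to $p_{t_{k-1}}$. These errors add over the steps.

For (i), use one step and part (b). For (ii), use steps with $t_k-t_{k-1}\le1/(2L)$ and part (c). The total depth is then $LTQ\polylog(\lambda)\le Lq^{13}$. Statement (iii) is Theorem~\ref{thm:hard}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
Let $F_i$ be the network of Theorem~\ref{thm:exist}(b) for $\hat f(0,t_i,\cdot)$. The law of $\hat f(t_{i-1},t_i,x)$ is close to $p_{t_{i-1}}$. So, with overwhelming probability, both terms in \eqref{eq:cd} are within negligible distance of $\hat f(0,t_i,x)$. They have polynomial fourth moments, and hence $\varepsilon_{cd}$ is negligible.

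Conversely, take any networks satisfying \eqref{eq:cd}. Let $x\sim p_T$ and $x_i=\hat f(t_i,T,x)$. Then
\[
F_M(x)-x_0=\sum_{i=1}^M\big(F_i(x_i)-F_{i-1}(x_{i-1})\big),
\]
and the law of $x_i$ is close to $p_{t_i}$. Truncating each term at norm one shows that $\E\min\{1,\|F_M(x)-x_0\|\}$ is at most $T\varepsilon_{cd}$ plus a negligible amount. If $\varepsilon_{cd}\le1/(4T\sqrt L)$, Markov's inequality gives \eqref{eq:weak} for the single jump from $T$ to $0$. Now apply Theorem~\ref{thm:hard}.
\end{proof}

\section{Proofs of the Theorems in Section~\ref{sec:free}}\label{app:free}

\subsection{Proof of Theorem~\ref{thm:gen}}

\begin{proof}
We use precomputed subset products, as in \citet{bpv98}. Draw $3\lambda$ uniform elements $\rho^{(i)}_0\in\Z_N^*$ and compute their chains in polynomial time. For uniform $\omega\in\{0,1\}^{3\lambda}$, put
\[
w_j=\prod_i\big(\rho_j^{(i)}\big)^{\omega_i}\bmod N\qquad(0\le j\le n).
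\]
This is a valid chain, and all its terms are computed in parallel in depth $\polylog(\lambda)$.

Two distinct strings $\omega$ give the same $w_0$ with probability exactly $1/\varphi(N)$ over the choice of the $\rho_0^{(i)}$. Hence the expected $\chi^2$ divergence of the law of $w_0$ from the uniform law is at most $\varphi(N)2^{-3\lambda}\le2^{-2\lambda}$. With overwhelming probability over the $\rho_0^{(i)}$, that law is close to uniform.

The network $G$ takes a random lift of $w_0$, with $U$ generated up to negligible error from further bits. It then encodes all layers and multiplies them by the amplitudes, rounded to $\lambda$ bits. After $z$ is added, the rounding has a negligible effect in total variation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prompt}}

\begin{proof}[Proof of (a)]
Use the construction of Appendix~\ref{app:exist} without layer $0$, and let the prompt be $w_0$. When layer $1$ is active, the teacher takes $\chi=1$ and computes $\hat b$ from the prompt. The proof of Theorem~\ref{thm:exist} applies with $p_t^*=p_t(\cdot\mid w_0)$. Given the prompt the blocks are independent, so the true score is $L$-Lipschitz by Lemma~\ref{lem:nested}(ii).

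At time $t_0\le1$, layer $n$ is revealed. As in Lemma~\ref{lem:chain}, reading it from the output of a weak sampler gives $w_0^{2^{nQ}}\bmod N$ with probability at least $1/(2\lambda)$. This holds for a uniform prompt in $\Z_N^*$, which is close to uniform on $\Z_N$. Reading adds depth $\polylog(\lambda)$, and the sampler's random bits can be drawn during preprocessing. Since $L^{\beta-\alpha}+\polylog(\lambda)\le(nQ)^\beta$, Assumption~\ref{ass} gives the claim.

If the trainer does not report $t_0$, guess it on a grid of mesh $1/\poly(\lambda)$ that is fine enough to change each $u$ by less than one. This loses only a polynomial factor in the success probability.
\end{proof}

\begin{proof}[Proof of (b)]
Now let $w_j=w_{j-1}^2\bmod N$ for $j\le n$, with bits $b_j\in\{\pm1\}^\lambda$. Put $A_j=e^{2\lambda(n+1-j)}$ and $\mathbf m=(A_1b_1,\dots,A_nb_n)$, and let the data be $\cN(\mathbf m,I_{n\lambda})$. Then $\ell=\Theta(n\lambda)$, and
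\[
s_t(x)=-x+e^{-t}\mathbf m,\qquad f(t',t,x)=x+(e^{-t'}-e^{-t})\,\mathbf m .
\]
With the exponents $2^j$ reduced modulo $\varphi(N)$ as before, $f$ has a network of depth $\lambda\polylog(\lambda)\le\ell^\alpha$.

The teacher computes layer $1$ of the score exactly from the prompt. For $j\ge2$, let $a=e^{-t}A_{j-1}$. Read the signs of layer $j-1$ of $x$ as an integer, and let $\hat b_j$ be the bits of its square modulo $N$. On layer $j$, set
\[
\hat s_t(x)=-x+ae^{-2\lambda}\chi\,\hat b_j,\qquad\chi=\min\big\{1,\;\min_l2|x_{j-1,l}|/a\big\}.
\]
This has depth $\polylog(\lambda)$. By the argument in the proof of Theorem~\ref{thm:exist}(a), its Lipschitz constant is at most $1+2\sqrt\lambda\,e^{-2\lambda}\le2$.

We have $\chi\hat b_j=b_j$ except with probability $\lambda e^{-a^2/8}$. So the mean squared error on layer $j$ is at most
\[
4\lambda^2e^{-4\lambda}a^2e^{-a^2/8}\le12\lambda^2e^{-4\lambda},
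\]
uniformly in $t$.

Finally, at time $t_0\le1$ the last layer has amplitude at least $e^{2\lambda-1}$. The signs of that layer in the output of a weak sampler therefore give $w_0^{2^n}\bmod N$ with probability at least $1/(2\lambda)$. This is true even if the sampler is only accurate to distance one. Since $\ell^{\beta-\alpha}+\polylog(\lambda)\le n^\beta$, Assumption~\ref{ass} with $X=n=\lambda^{r^2}$ gives the claim.
\end{proof}

\renewcommand{\refname}{Additional Reference}
\end{document}
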